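# The Probability Flow Can Almost Halve Anomaly Leakage, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based anomaly detectors often work best with a single denoising step. A recent explanation is that further steps increase *anomaly leakage*, the part of an anomaly that reappears in the reconstruction. This was proved for isotropic Gaussian mixtures whose responsibilities are unaffected by the anomaly. We determine what remains without these assumptions, using the population-optimal velocity and measuring leakage by the mean Jacobian. For every distribution with finite variance, the leakage matrices $L_1$ of one step and $L_\infty$ of the exact probability flow, at the same noise level, satisfy $L_1\succeq0$ and

$$(I-L_\infty)^\top(I-L_\infty)\preceq I-L_1 .$$

Our main result is that there is no other constraint on a fixed set of coordinates: every such pair is a limit along finite isotropic Gaussian mixtures of growing dimension. In a given direction, the flow therefore retains at least half of the one-step leakage, and one half is sharp. It can also double an anomaly that one step removes, or report it at other pixels. In each direction, one step is again at least as good as the flow, in leakage and signal-to-noise ratio, once its noise level is tuned for that direction. For a fixed Euler schedule with at least two steps, one-step leakage places no constraint on multi-step leakage.

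## 1 Introduction

A diffusion model trained on normal data detects anomalies by noising a test sample, denoising it, and inspecting the residual. Anonymous (2027) observe that one denoising step is often the best choice, and they explain this through leakage. In their analysis, the reconstruction retains a scalar multiple of the anomaly, and one step minimizes the multiplier. One step then maximizes the noncentrality of the anomaly score, and hence the AUROC.

That analysis treats isotropic Gaussian mixtures under two assumptions, *posterior anomaly invariance* and *prototype fidelity*. Together they make the mixture act like a single Gaussian. In general, however, what a denoiser infers about one region depends on the other regions, and this dependence changes with the noise level. We therefore ask: *given the leakage of one step, what can the leakage of iterative denoising be?*

We answer this question on any fixed set of coordinates, both for the exact flow and for every fixed Euler schedule. Our contributions are:

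- We prove a distribution-free lower bound on the leakage of the exact flow, and a form of one-step optimality in which the noise level is tuned (Theorem 4.1).
- We show that the bound describes the entire attainable region, already for the mixtures of Anonymous (2027). The proof makes isotropic diffusion simulate Gaussian flows with non-commuting covariances (Theorem 4.4).
- We show that no such bound holds for a fixed multi-step schedule (Theorem 5.2), and that three mixture components on the line already come close to the factor one half (Proposition 5.3).

## 2 Preliminaries and Problem Setup

### 2.1 Problem Statement

**Data.** A normal sample $X\in\mathbb R^d$ has a law $\mu$ with finite second moment. An anomalous sample is $X+a$ for a fixed vector $a$. A *mixture* always means a finite isotropic Gaussian mixture $\sum_j\pi_j\mathcal N(m_j,\lambda I)$ with $\lambda>0$.

**Patches.** The *patch* consists of the first $k$ coordinates. We write $x_{\mathsf p}$ for the patch of a vector and $L^{\mathsf p}$ for the leading $k\times k$ block of a matrix. Anomalies $a\in\mathbb R^k$ are padded with zeros.

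### 2.2 Reconstruction and Leakage

**Optimal velocities.** Let $Z\sim\mathcal N(0,I)$ be independent of $X$, and let $p_s$ be the density of $Y_s=X+sZ$. Put

$$D_s(y)=\mathbb E[X\mid Y_s=y],\qquad \hat Z_s(y)=\mathbb E[Z\mid Y_s=y]=\frac{y-D_s(y)}s=-s\nabla\log p_s(y).$$

Dividing the flow-matching state $(1-\tau)X+\tau Z$, with $0<\tau<1$, by $1-\tau$ gives $Y:=Y_\sigma$, where $\sigma=\tau/(1-\tau)$. In these coordinates the flow-matching Euler method is DDIM (Song et al., 2021). For a schedule $\Pi=(\sigma=\sigma_0>\dots>\sigma_K=0)$, it reads

$$y_0=Y,\qquad y_{j+1}=y_j-(\sigma_j-\sigma_{j+1})\hat Z_{\sigma_j}(y_j),\qquad R_\Pi(Y)=y_K .$$

One step returns $D_\sigma(Y)$. The *exact flow* returns $\Phi(Y)=\lim_{s\downarrow0}y(s)$, where $dy/ds=\hat Z_s(y)$ and $y(\sigma)=Y$. It is defined almost surely, and $y(s)$ has density $p_s$ (Appendix A.1).

**Leakage.** For a reconstruction map $R$ with $R(Y)\in L^2$, define

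$$L(R)=\nabla_a\,\mathbb E R(Y+a)\big|_{a=0}=\sigma^{-1}\mathbb E[R(Y)Z^\top]. \tag{1}$$

The equality follows by differentiating the Gaussian density (Stein, 1981). For a unit vector $u$, define the directional leakage and noncentrality

$$\ell(R)=u^\top L(R)u,\qquad \Lambda(R)=\frac{(1-\ell(R))^2}{\mathbb E\langle u,X-R(Y)\rangle^2}.$$

In the setting of Anonymous (2027), these are their leakage coefficient and their noncentrality parameter per unit of $\|a\|^2$. Subscripts $1$, $\Pi$ and $\infty$ refer to $D_\sigma$, $R_\Pi$ and $\Phi$. We write $L_1(s)$, $\ell_1(s)$ and $\Lambda_1(s)$ for one step from level $s$.

## 3 Findings: The Limits of One-Step Optimality

**Finding 1: The attainable leakages fill a parabolic region.** Over all dimensions, distributions and directions, the closure of the set of pairs $(\ell_1,\ell_\infty)$ is

$$0\le\ell_1\le1,\qquad 1-\sqrt{1-\ell_1}\ \le\ \ell_\infty\ \le\ 1+\sqrt{1-\ell_1}.$$

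A single isotropic Gaussian reaches only the curve $\ell_\infty=\sqrt{\ell_1}$.

**Finding 2: Iteration can relocate an anomaly.** On suitable high-dimensional mixtures, the one-step residual on the patch is nearly $a$, while the residual of the flow is centered near any prescribed permutation of $a$.

**Finding 3: Tuning the noise level restores one-step optimality against the flow.** At a common noise level, the flow can have an arbitrarily larger noncentrality than one step. In each direction, however, one step from some level $s\le\sigma$ does at least as well.

**Finding 4: The constraint comes from solving the ODE exactly.** For any fixed schedule with $K\ge2$, the closure of the set of pairs $(\ell_1,\ell_\Pi)$ is $[0,1]\times\mathbb R$.

## 4 Understanding the Limits

We first prove the constraint (§4.1). We then introduce auxiliary Gaussian models (§4.2) and use them to show that it is exact (§4.3).

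### 4.1 A Lower Bound for Every Distribution

Call a pair $(A,B)$ of square matrices *admissible* if $A$ is symmetric and

$$A\succeq0,\qquad (I-B)^\top(I-B)\preceq I-A. \tag{2}$$

**Theorem 4.1 (Leakage bound).** *Let $\mu$ have finite second moment and let $\sigma>0$. Then $(L_1,L_\infty)$ and $(L_1^{\mathsf p},L_\infty^{\mathsf p})$ are admissible. If $u$ is a unit vector and $\langle u,X\rangle$ is not constant, then $c=\sqrt{1-\ell_1}$ lies in $(0,1)$, and:*

*(a) $\ell_\infty\ge1-c>\ell_1/2$ and $\Lambda_\infty\le\dfrac{1+c}{2c^2}\,\Lambda_1$.*

*(b) Some $s\in(0,\sigma]$, depending on $\mu$ and $u$, satisfies both $\ell_1(s)\le\ell_\infty$ and $\Lambda_1(s)\ge\Lambda_\infty$.*

**Remarks.** The proof, in Appendix A.2, is short. It uses little more than the fact that the flow has mean-square speed at most one in every direction. One might therefore expect (2) to be loose, particularly for matrices $B$ far from symmetric. The rest of this section shows that it is exact.

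### 4.2 Analysis Setup: Gaussian Models with Unequal Noise Rates

We use the time variable $t=s^2$ and put $T=\sigma^2$. A *linear model* consists of a positive definite matrix $\Sigma_0$ of size $k+J$ and rates $\rho_1,\dots,\rho_J>0$. Set

$$\Delta(t)=\operatorname{diag}(tI_k,e^{\rho_1t},\dots,e^{\rho_Jt}),\qquad \Sigma(t)=\Sigma_0+\Delta(t).$$

For independent $\xi\sim\mathcal N(0,\Sigma_0)$ and $\zeta\sim\mathcal N(0,I)$, solve

$$z'(t)=\tfrac12\Delta'(t)\Sigma(t)^{-1}z(t),\qquad z(T)=\xi+\Delta(T)^{1/2}\zeta. \tag{3}$$

This is a probability flow in which the patch receives ordinary noise and $J$ context variables receive exponentially growing noise.

We compare distributions with linear models through a *triple* $(Z_{\mathsf p},v,w)$. Its entries are the injected noise, the noise removed by one step, and the noise removed by the flow:

$$\begin{aligned}
\text{for a distribution:}&\quad \big(Z_{\mathsf p},\ \hat Z_\sigma(Y)_{\mathsf p},\ \sigma^{-1}(Y-\Phi(Y))_{\mathsf p}\big),\\
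\text{for a linear model:}&\quad \big(\zeta_{\mathsf p},\ \sigma(\Sigma(T)^{-1}z(T))_{\mathsf p},\ \sigma^{-1}(z(T)-z(0))_{\mathsf p}\big).
\end{aligned}$$

**Proposition 4.2 (Linear models reach every admissible pair).** *For every admissible pair of $k\times k$ matrices, there is a sequence of linear models along which*

$$\mathbb E[ww^\top]\to I,\qquad \mathbb E[vv^\top]\to I-A,\qquad \mathbb E[wv^\top]\to I-B. \tag{4}$$

**Proposition 4.3 (Isotropic diffusion simulates linear models).** *The triple of any linear model is a limit in law of triples of mixtures.*

**Remarks.** See Appendices A.3 and A.4. Proposition 4.3 stores each context variable as the amplitude of a faint sinusoidal ripple in the density of many coordinates. Isotropic noise damps a ripple of frequency $\omega$ by about $e^{-\omega^2t/2}$. The stored value is therefore seen through noise of variance about $e^{\omega^2t}$.

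### 4.3 The Bound Is Exact

**Theorem 4.4 (Every admissible pair occurs).** *Fix $\sigma>0$, $k\ge1$ and an admissible pair $(A,B)$ of $k\times k$ matrices. There are mixtures $\mu_n$, of growing dimension, with the following properties.*

*(a) $L_1^{\mathsf p}\to A$ and $L_\infty^{\mathsf p}\to B$.*

*(b) For every fixed $a\in\mathbb R^k$, the residual $(X+a-R(Y+a))_{\mathsf p}$ converges in law to*

$$\mathcal N\big((I-A)a,\ \sigma^2A\big)\ \text{ for }R=D_\sigma,\qquad \mathcal N\big((I-B)a,\ \sigma^2(B+B^\top)\big)\ \text{ for }R=\Phi .$$

*There are also numbers $\delta_n>0$ such that both statements hold with $R_{\Pi_n}$ in place of $\Phi$, whenever all steps of $\Pi_n$ are shorter than $\delta_n$.*

**Proof sketch** (Appendix A.5 completes the argument). We arrange for the context variables to lose their information in short consecutive bursts just below level $\sigma$. Each burst applies a positive definite contraction of our choice to the coefficients of the noise estimate. Many slightly tilted contractions can rotate those coefficients with almost no loss. The patch barely moves during the bursts, so $w$ records the estimate on one side of them and $v$ records it on the other.

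**Remarks.** Theorems 4.1 and 4.4 identify the closure of the attainable pairs with the admissible set. Part (b) shows that, in these examples, the leakage matrix also governs anomalies of any fixed size.

## 5 Putting the Bound to Work

The *pixel AUROC* is the probability that the squared residual in the first coordinate is larger for an anomalous sample than for an independent normal sample.

**Corollary 5.1.** *Fix $\sigma>0$. The following hold over mixtures of unrestricted dimension.*

*(a) For each $c\in(0,1)$, the bounds $\ell_\infty\ge1-c$ and $\Lambda_\infty\le(1+c)\Lambda_1/(2c^2)$ are attained together in a limit. In particular, $\inf\ell_\infty/\ell_1=1/2$.*

*(b) For every orthogonal $k\times k$ matrix $O$, there is a sequence along which, for each fixed $a$, the one-step patch residual tends to $a$ in probability. The patch residual of the flow tends in law to a Gaussian with mean $Oa$ and covariance at most $4\sigma^2I$.*

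*(c) For every $\varepsilon>0$, some mixture and single-pixel anomaly give pixel AUROC at most $\frac12+\varepsilon$ for one step and at least $1-\varepsilon$ for the flow, both from level $\sigma$.*

**Remarks.** The proof is in Appendix A.5. In (b), a permutation matrix relocates the anomaly, and $O=-I$ makes the reconstruction carry twice the anomaly. These examples do not contradict Anonymous (2027), whose theorem uses the two assumptions of §1 and the score summed over all coordinates.

**Theorem 5.2 (A fixed schedule has no constraint).** *Fix $k$ and a schedule $\Pi$ with $K\ge2$. For every symmetric $A$ with $0\preceq A\preceq I$ and every $B\in\mathbb R^{k\times k}$, there are mixtures of growing dimension with $L_1^{\mathsf p}\to A$ and $L_\Pi^{\mathsf p}\to B$.*

**Proposition 5.3 (Three components on the line).** *For all $\sigma,\varepsilon>0$, some three-component mixture on $\mathbb R$ satisfies*

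$$\ell_\infty/\ell_1\le 2/\sqrt{4+\pi^2}+\varepsilon .$$

**Remarks.** Appendices A.6 and A.7 give the proofs. Products of the last example have scalar leakage matrices, so the flow can reduce leakage in all directions at once. In every dimension, the infimum of $\operatorname{tr}L_\infty/\operatorname{tr}L_1$ therefore lies in $[0.5,\,0.538]$.

## 6 Related Work

**Leakage in diffusion-based detection.** The question, and the scalar versions of $\ell$ and $\Lambda$, come from Anonymous (2027). Zhang (2026) derives an exact recursion for leakage in terms of the fraction retained at each step, and notes that iteration reduces leakage if that fraction never exceeds its initial value. The retention is a measured input there, whereas we determine which outcomes an optimal velocity can produce. The covariance form of (1) is classical (Stein, 1981; Efron, 2004). Endo & Kobayashi (2026) use it to bound the mean slope of the optimal one-step denoiser. The identities for $L_1$ below, and the bounds $0\preceq L_1\preceq I$, are known.

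**Non-commuting Gaussian flows.** The exact flow is a finite-time version of the map of Kim & Milman (2012). Tanana (2017) uses non-commuting Gaussian covariances to separate that map from optimal transport, and observes that the example needs an anisotropic reference measure. Lavenant & Santambrogio (2022) give a separation in the isotropic case. Abdelgalil & Georgiou (2024) study rotations produced by Gaussian transport, which are related to products of positive definite matrices (Ballantine, 1970). Our construction must use increasing covariances, prescribe the one-step leakage as well, and arise from isotropic noise.

**Borrowed techniques.** Turning a vector by many nearby projections goes back to von Neumann (1932). The Gaussian limit of many faint signals is the idea behind Le Cam's local asymptotic normality (van der Vaart, 1998). Theorem 5.2 exploits the known shrinkage of Gaussians under coarse DDIM steps (see Li & Wang, 2026).

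## 7 Conclusion

On a fixed patch, (2) is the complete relation between the leakage of one step and that of the exact flow. One-step optimality can fail at a common noise level, but against the flow it holds in each direction after tuning. All results concern the population-optimal velocity. We give no bounds on the dimension needed in Theorems 4.4 and 5.2, and we have not determined the best constant for the trace.

## References

M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: The Gaussian-linear case. arXiv:2408.14707, 2024.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Diffusion models are secretly one-step anomaly detectors. Under review at ICLR, 2027.

C. S. Ballantine. Products of positive definite matrices. IV. *Linear Algebra Appl.*, 3, 1970.

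H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *J. Amer. Statist. Assoc.*, 99, 2004.

Y. Endo and M. Kobayashi. How much must a diffusion network amplify its input? arXiv:2612.41725, 2026.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

Y. Li and C. Wang. What one sample cannot see: Why fewer denoising steps can score higher on physics benchmarks. arXiv:2611.25632, 2026.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

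A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464, 2017.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. von Neumann. *Mathematische Grundlagen der Quantenmechanik*. Springer, 1932.

L. Zhang. SurvAD: How anomalies survive diffusion reconstruction. arXiv:2611.09997, 2026.

## A Proofs

### A.1 Existence of the Flow

We use Proposition 8.1.8 of Ambrosio et al. (2008). Suppose a weakly continuous curve of probability measures solves the continuity equation on a compact time interval. Suppose also that the field is locally bounded and locally Lipschitz in space, uniformly in time, and is integrable along the curve. Then almost every trajectory exists on the whole interval, and the trajectories have the given marginals.

Here $\partial_sp_s+\operatorname{div}(p_s\hat Z_s)=0$, the field is smooth for $s>0$, and $\mathbb E\|\hat Z_s(Y_s)\|^2\le d$. The proposition applies backward on every interval $[\delta,\sigma]$. The same moment bound shows that trajectories have finite length almost surely. Hence $\Phi(Y)$ exists, has law $\mu$, and satisfies

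$$Y-\Phi(Y)=\int_0^\sigma\hat Z_s(y(s))\,ds. \tag{5}$$

### A.2 Proof of Theorem 4.1

In this proof, $v=\hat Z_\sigma(Y)$ and $w=(Y-\Phi(Y))/\sigma$ include all $d$ coordinates. Conditioning on the observation in (1) gives

$$I-L_1(s)=\mathbb E[\hat Z_s\hat Z_s^\top],\qquad I-L_\infty=\mathbb E[wZ^\top]=\mathbb E[wv^\top].$$

Since $X-D_s=s(\hat Z_s-Z)$, we also have $s^2L_1(s)=\mathbb E[(X-D_s)(X-D_s)^\top]\succeq0$.

For a unit vector $u$, put $c(s)=\|\langle u,\hat Z_s(Y_s)\rangle\|_{L^2}=\sqrt{1-\ell_1(s)}$ and $\beta=\|\langle u,w\rangle\|_{L^2}$. By (5) and Minkowski's inequality,

$$\beta\le\frac1\sigma\int_0^\sigma c(s)\,ds\le1. \tag{6}$$

Thus $u^\top(I-L_\infty)a\le\|\langle a,v\rangle\|_{L^2}$ for every $a$. Maximizing over $u$ gives $\|(I-L_\infty)a\|^2\le a^\top(I-L_1)a$, which is (2). Restricting $u$ and $a$ to the patch gives (2) for the blocks.

Now let $\langle u,X\rangle$ be nonconstant. Every posterior is equivalent to $\mu$, so $\ell_1(s)>0$. Also $c(s)>0$, because $\mathbb E[\langle u,\hat Z_s\rangle\langle u,Y_s\rangle]=s$.

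Put $g=1-\ell_\infty$. Cauchy–Schwarz gives $|g|\le\beta c$. Since $X-\Phi(Y)=\sigma(w-Z)$,

$$\sigma^2\Lambda_\infty=\frac{g^2}{1+\beta^2-2g}\le F(\beta,c):=\frac{\beta^2c^2}{1+\beta^2-2\beta c},\qquad s^2\Lambda_1(s)=F(c(s),c(s)). \tag{7}$$

On $[0,1]\times(0,1)$, the function $F$ is nondecreasing in $c$. It is nondecreasing in $\beta$ as well, since $F=c^2/((\beta^{-1}-c)^2+1-c^2)$.

Part (a) follows from $g\le c$, from $1-c=\ell_1/(1+c)$, and from $F(1,c)/F(c,c)=(1+c)/(2c^2)$.

For (b), (6) provides $s\in(0,\sigma]$ with $c(s)\ge\max(\beta,c)$. Then $g\le c(s)^2$, so $\ell_1(s)\le\ell_\infty$. Moreover $\sigma^2\Lambda_\infty\le s^2\Lambda_1(s)\le\sigma^2\Lambda_1(s)$. ∎

### A.3 Proof of Proposition 4.2

**Step 1: Write the target as a product of contractions.** Define the $3k\times k$ matrices

$$V_0=\begin{pmatrix}I\\0\\0\end{pmatrix},\qquad V_1=\begin{pmatrix}0\\0\\I\end{pmatrix},\qquad W=\begin{pmatrix}I-B\\ \big(I-A-(I-B)^\top(I-B)\big)^{1/2}\\0\end{pmatrix}.$$

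Then $W^\top W=I-A$ and $V_0^\top W=I-B$. By polar decomposition, $W=V_2(I-A)^{1/2}$, where $V_2$ has orthonormal columns supported on the first $2k$ coordinates.

Let $V$ and $\tilde V$ have orthonormal columns, with $V^\top\tilde V=0$. Put $V(\phi)=V\cos\phi+\tilde V\sin\phi$, so that $V(\phi)^\top V(\psi)=\cos(\phi-\psi)I$. Apply the orthogonal projections $V(\phi)V(\phi)^\top$ in order, at $\phi=i\pi/(2N)$ for $i=1,\dots,N$. They send $V$ to $\cos^N(\pi/(2N))\,\tilde V$, which tends to $\tilde V$.

Use this to go from $V_0$ to $V_1$ and from $V_1$ to $V_2$. Then apply the contraction $V_2(I-A)^{1/2}V_2^\top$. Finally, move each factor slightly toward $I$ to make it positive definite. We conclude that $W$ is a limit of products

$$C_r\cdots C_1V_0,\qquad 0\prec C_i\preceq I .$$

It therefore suffices, for fixed $C_1,\dots,C_r$, to approximate the covariance of

$$w=V_0^\top\eta,\qquad v=(C_r\cdots C_1V_0)^\top\eta,\qquad \eta\sim\mathcal N(0,I_{3k}). \tag{8}$$

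**Step 2: Reduce a linear model to $3k$ dimensions.** In a linear model, $g=\Sigma^{-1}z$ satisfies

$$g'=-\tfrac12\Sigma^{-1}\Delta'g,\qquad g(T)\sim\mathcal N(0,\Sigma(T)^{-1}),\qquad v=\sigma g(T)_{\mathsf p},\qquad w=\frac1{2\sigma}\int_0^Tg_{\mathsf p}\,dt .$$

For fixed rates, the covariance of $(v,w)$ is thus continuous in the function $\Sigma(\cdot)^{-1}$ under uniform convergence.

Take $\gamma>0$ and vectors $b_1,\dots,b_J\in\mathbb R^{3k}$. Set $M=[V_0,b_1,\dots,b_J]$ and $\Sigma_0^{-1}=Q=\gamma^{-1}M^\top M+\delta I$. As $\delta\downarrow0$, uniformly on $[0,T]$,

$$\Sigma^{-1}=Q(I+\Delta Q)^{-1}\to M^\top S^{-1}M,$$

where

$$S(t)=\gamma I+M\Delta(t)M^\top=\gamma I+tV_0V_0^\top+\sum_je^{\rho_jt}b_jb_j^\top. \tag{9}$$

Let $G$ solve

$$G'=-\tfrac12GS'S^{-1},\qquad G(0)=S(0)^{-1/2}. \tag{10}$$

Then $G^\top G=S^{-1}$, because both sides solve the same linear equation with the same initial value. Substitution shows that $M^\top G^\top\eta$ has the limiting dynamics and terminal law of $g$. Linear models therefore approximate the covariance of

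$$v=\sigma(G(T)V_0)^\top\eta,\qquad w=\frac1{2\sigma}\int_0^T(G(t)V_0)^\top\eta\,dt. \tag{11}$$

**Step 3: Use one burst of noise for each contraction.** Put $G_0=(\gamma I+TV_0V_0^\top)^{-1/2}$ and

$$G_i=C_iG_{i-1},\qquad \bar S_i=(G_i^\top G_i)^{-1},\qquad H_i=\bar S_i-\bar S_{i-1}=G_{i-1}^{-1}(C_i^{-2}-I)G_{i-1}^{-\top}\succeq0 .$$

Along the segment $\bar S_{i-1}+xH_i$, for $0\le x\le1$, the differential equation in (10) has the solution

$$\big(I+x(C_i^{-2}-I)\big)^{-1/2}G_{i-1}, \tag{12}$$

which runs from $G_{i-1}$ to $G_i$. For large $\rho$, choose

$$S(t)=\gamma I+tV_0V_0^\top+\sum_{i=1}^rx_i(t)H_i,\qquad x_i(t)=\exp\big(-\rho^{2i}(T-t)\big).$$

This has the form (9), since each $H_i$ is a sum of positive semidefinite matrices of rank at most one.

Let $t_i=T-\rho^{-2i-1}$ for $0\le i<r$, and let $t_r=T$. On $[0,t_0]$, every $x_j$ is at most $e^{-\rho}$. On $[t_{i-1},t_i]$:

- $x_i$ increases from $e^{-\rho}$ to at least $e^{-1/\rho}$;
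- $x_j\in[e^{-1/\rho},1]$ for $j<i$;
- $x_j\le e^{-\rho}$ for $j>i$.

Compare $S$ with $\gamma I+tV_0V_0^\top$ on the first interval, and with $\bar S_{i-1}+x_i(t)H_i$ on $[t_{i-1},t_i]$. As $\rho\to\infty$, the difference tends to zero both uniformly and in total variation. All these paths are at least $\gamma I$ and have uniformly bounded total variation. The coefficients $S'S^{-1}$ of the compared paths are therefore bounded in $L^1(dt)$, and their difference tends to zero in $L^1(dt)$.

Grönwall's inequality now gives $G(t)V_0=(\gamma+t)^{-1/2}V_0+o(1)$ uniformly on $[0,t_0]$. With (12), it gives $G(t_i)\to G_i$ by induction. Since $\|G\|\le\gamma^{-1/2}$ throughout, (11) converges to

$$v=\frac{\sigma}{\sqrt{\gamma+T}}(C_r\cdots C_1V_0)^\top\eta,\qquad w=\frac{\sqrt{\gamma+T}-\sqrt\gamma}{\sigma}\,V_0^\top\eta .$$

Letting $\gamma\downarrow0$ gives (8). ∎

### A.4 Proof of Proposition 4.3

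Let $\varphi_b$ be the density of $\mathcal N(0,b)$. Gaussian conditioning gives

$$\big[\varphi_b\,(1+\alpha\sin(\omega\,\cdot))\big]*\varphi_t\,(y)=\varphi_{b+t}(y)\Big(1+\alpha\, e^{-\frac{\omega^2bt}{2(b+t)}}\sin\frac{\omega by}{b+t}\Big). \tag{13}$$

**Step 1: The distribution.** Draw $(U,\theta)\sim\mathcal N(0,\Sigma_0)$ with $U\in\mathbb R^k$ and $\theta\in\mathbb R^J$. The sample $X\in\mathbb R^{k+nJ}$ has patch $U$. Given $(U,\theta)$, its other coordinates $X_{ji}$, for $j\le J$ and $i\le n$, are independent with densities

$$\varphi_n(x)\big(1+\alpha_j\sin(\sqrt{\rho_j}\,x)\big),\qquad \alpha_j=\tfrac12\sin\big(2\sqrt{2/n}\,\theta_j\big).$$

Note that $|\alpha_j|\le\min(\frac12,\sqrt{2/n}\,|\theta_j|)$.

Let $y=X+\sqrt tZ$, and in this proof let $p$ denote its density. By (13), $y_{ji}$ has conditional density $\varphi_{n+t}(x)(1+\alpha_jr_j\sin\omega_jx)$, where

$$\omega_j=\frac{n\sqrt{\rho_j}}{n+t},\qquad r_j=\exp\Big(-\frac{\rho_jnt}{2(n+t)}\Big)\to e^{-\rho_jt/2}.$$

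Write $s_{ji}=\sin\omega_jy_{ji}$ and $c_{ji}=\cos\omega_jy_{ji}$. Define a statistic $z=z(t,y)\in\mathbb R^{k+J}$ with patch $y_{\mathsf p}$ and context entries

$$z_j=e^{\rho_jt/2}\sqrt{2/n}\,\sum_is_{ji}.$$

In what follows, $o(1)$ denotes a variable whose $L^2$ norm tends to zero as $n\to\infty$, uniformly in $t\in[0,T]$.

By parity,

$$\mathbb E[s_{ji}^2\mid U,\theta]=\tfrac12\big(1-e^{-2\omega_j^2(n+t)}\big),\qquad \mathbb E[s_{ji}\mid U,\theta]=\alpha_jr_j\,\mathbb E[s_{ji}^2\mid U,\theta].$$

Hoeffding's inequality then shows that, in every $L^q$ with $q<\infty$ and uniformly in $t$, the vector $z$ is bounded and

$$\frac1n\sum_is_{ji}^2\to\frac12,\qquad \frac1n\sum_ic_{ji}^2\to\frac12. \tag{14}$$

Also $\sqrt{n/2}\,\alpha_j\to\theta_j$ in every such $L^q$.

Given $(U,\theta)$, the $z_j$ are independent of one another and of $Z_{\mathsf p}$. By Lindeberg's theorem, their conditional laws tend to $\mathcal N(\theta_j,e^{\rho_jt})$. Hence $(Z_{\mathsf p},z(T,Y))$ converges in law to the pair $(\zeta_{\mathsf p},z(T))$ of the linear model.

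**Step 2: The posterior mean is asymptotically linear.** The vector $x=(y_{\mathsf p},\theta)$ is Gaussian with precision $\Omega=(\Sigma_0+\operatorname{diag}(tI_k,0))^{-1}$. The joint density $f(\theta,y)$ satisfies

$$\partial_{\theta_j}\log f=-(\Omega x)_j+\frac{d\alpha_j}{d\theta_j}\sum_i\frac{r_js_{ji}}{1+\alpha_jr_js_{ji}},$$

where the index $j$ refers to the $j$th context entry. We have $d\alpha_j/d\theta_j=\sqrt{2/n}\,(1+O(\theta_j^2/n))$. The sum equals $r_j\sum_is_{ji}-\alpha_jr_j^2\sum_is_{ji}^2+O(\theta_j^2)$. By (14),

$$\partial_{\theta_j}\log f=-(\Omega x)_j+e^{-\rho_jt}(z_j-\theta_j)+o(1).$$

The left side has conditional mean zero given $y$, because $f$ has Gaussian decay in $\theta$. Put $\hat x=\mathbb E[x\mid y]=(y_{\mathsf p},\hat\theta)$. Conditional expectation contracts $L^2$, so

$$z-\hat x=\operatorname{diag}(0,e^{\rho_1t},\dots,e^{\rho_Jt})\,\Omega\hat x+o(1).$$

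Equivalently, $z=\Sigma(t)\Omega\hat x+o(1)$. Therefore

$$\Omega\hat x=\Sigma^{-1}z+o(1),\qquad z_j-\hat\theta_j=e^{\rho_jt}(\Sigma^{-1}z)_j+o(1). \tag{15}$$

**Step 3: The statistic follows the linear flow.** In the variable $t$, the flow is $y'=-\frac12\nabla\log p$. From $\nabla\log p=\mathbb E[\nabla_y\log f\mid y]$ we obtain

$$y_{\mathsf p}'=\tfrac12(\Omega\hat x)_{\mathsf p},\qquad y_{ji}'=\frac{y_{ji}}{2(n+t)}-\frac{\omega_jr_jc_{ji}}2\,\mathbb E\Big[\frac{\alpha_j}{1+\alpha_jr_js_{ji}}\Bigm|y\Big].$$

Using $\omega_j'=-\omega_j/(n+t)$, the derivative of $z_j$ along the flow is

$$z_j'=\frac{\rho_j}2z_j-\frac{e^{\rho_jt/2}}2\sqrt{\frac2n}\left(\frac{\omega_j}{n+t}\sum_iy_{ji}c_{ji}+\omega_j^2r_j\,\mathbb E\Big[\sum_i\frac{\alpha_jc_{ji}^2}{1+\alpha_jr_js_{ji}}\Bigm|y\Big]\right).$$

The right side is a function of $(t,y)$, and the flow has the correct marginal at each time. We may therefore estimate it under the joint law used above.

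Given $\theta$, the variables $y_{ji}c_{ji}$ are independent with second moment $O(n)$. Their means are $O(|\alpha_j|\sqrt n)=O(|\theta_j|)$, because $x\cos\omega_jx$ is odd. The first sum thus has $L^2$ norm $O(n)$ and contributes $o(1)$. The second sum equals $\alpha_j\sum_ic_{ji}^2+O(\theta_j^2)$. By (14),

$$z_j'=\tfrac12\rho_j(z_j-\hat\theta_j)+o(1).$$

Together with (15) and the formula for $y'_{\mathsf p}$, this gives $z'=\frac12\Delta'\Sigma^{-1}z+o(1)$.

By variation of constants, $z(0,\Phi(Y))$ differs by $o(1)$ from the value at time $0$ of the linear flow (3) started at $z(T,Y)$. Its patch is $\Phi(Y)_{\mathsf p}$. Also $\hat Z_\sigma(Y)_{\mathsf p}=\sigma(\Omega\hat x)_{\mathsf p}$ at $t=T$. By (15) and Step 1, the triples converge in law to that of the linear model.

**Step 4: Pass to finite mixtures.** Fix $n$. For small $\lambda>0$, the matrix $\Sigma_0-\operatorname{diag}(\lambda I_k,0)$ is positive definite. Apply (13) with $b=n-\lambda$ and $t=\lambda$. Each ripple density is then the convolution of $\varphi_\lambda$ with another ripple density, whose amplitude is at most one for small $\lambda$ because $|\alpha_j|\le\frac12$. Thus $X$ has the law of $X^\circ+\sqrt\lambda Z^\circ$, with $Z^\circ$ standard Gaussian and independent of $X^\circ$.

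Replace $X^\circ$ by finitely valued variables that converge to it almost surely. The resulting laws are mixtures. Their noisy densities converge, with all spatial derivatives, locally uniformly on $[0,T]\times\mathbb R^d$. The limit density is positive, so the vector fields and their derivatives converge locally uniformly too. Almost every limiting trajectory is compact. Continuous dependence for ODEs therefore gives almost sure convergence of the triples. A diagonal choice completes the proof. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 5.1

**Theorem 4.4.** The triple of a linear model is centered Gaussian. Moreover $v=\mathbb E[\zeta_{\mathsf p}\mid z(T)]$, and $w$ is a function of $z(T)$. Propositions 4.2 and 4.3, with a diagonal choice, therefore give mixtures whose triples converge in law to a centered Gaussian triple satisfying

$$\mathbb E[vv^\top]=\mathbb E[vZ_{\mathsf p}^\top]=I-A,\qquad \mathbb E[ww^\top]=I,\qquad \mathbb E[wZ_{\mathsf p}^\top]=I-B .$$

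Let $h=\sigma^{-1}(Y-R(Y))_{\mathsf p}$, which is $v$ for one step and $w$ for the flow. By Appendix A.2, $\mathbb E\|h\|^2\le k$. Hölder's inequality makes $hZ_{\mathsf p}^\top$ uniformly integrable. Since $I-L(R)^{\mathsf p}=\mathbb E[hZ_{\mathsf p}^\top]$, part (a) follows.

For (b), shift $Z$ by $a/\sigma$. The anomalous patch residual has the law of $a+\sigma(h-Z_{\mathsf p})$ under the weight

$$\exp\big(\langle a,Z_{\mathsf p}\rangle/\sigma-\|a\|^2/(2\sigma^2)\big).$$

This weight is continuous in $Z_{\mathsf p}$ and has a fixed integrable law, so the weighted laws converge as well. For a Gaussian vector, the weight preserves covariances and shifts each mean by the covariance with $\langle a,Z_{\mathsf p}\rangle/\sigma$. The limiting residual thus has mean $\mathbb E[hZ_{\mathsf p}^\top]a$ and covariance $\sigma^2\operatorname{Cov}(h-Z_{\mathsf p})$, both computed for the limiting triple. These are the stated values.

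Finally, a fixed mixture has $\hat Z_s(y)=s(y-m_s(y))/(\lambda+s^2)$, where $m_s$ is the posterior mean of the component center. This field is continuous on $[0,\sigma]\times\mathbb R^d$ and uniformly Lipschitz in $y$. Its Euler maps have uniformly linear growth and converge to $\Phi$ as the mesh vanishes. Choose $\delta_n$ so that a mesh below $\delta_n$ gives $\|R_\Pi(Y)-\Phi(Y)\|_{L^2}\le1/n$. The argument above then applies unchanged. ∎

**Corollary 5.1.** Take $k=1$, $A=1-c^2$ and $B=1-c$. Along the sequence just constructed, $\mathbb Ew^2\to1$ by (6) and Fatou's lemma. By (7),

$$\sigma^2\Lambda_1\to\frac{c^4}{1-c^2},\qquad \sigma^2\Lambda_\infty\to\frac{c^2}{2(1-c)},\qquad \frac{\ell_\infty}{\ell_1}\to\frac1{1+c}.$$

This proves (a), with $c\uparrow1$ giving the infimum.

For (c), use the same sequence. By Theorem 4.4(b), each pixel AUROC tends to $\Pr(|N+a\sqrt\Lambda|>|N'|)$, where $N,N'$ are independent standard Gaussians and $\Lambda$ is the corresponding limit above. Take $a=\sigma c^{-3/2}$ and let $c\downarrow0$. Then $a^2\Lambda_1\to0$ and $a^2\Lambda_\infty\to\infty$.

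For (b), take $A=0$ and $B=I-O$. ∎

### A.6 Proof of Theorem 5.2

We build a distribution with a rare component that takes over after the first Euler step. By approximation, assume $0\prec A\prec I$.

**Step 1: Two laws on $\mathbb R^{2k}$.** For small $\delta>0$, the matrix

$$\tilde A=\begin{pmatrix}A&\delta I\\ \delta I&I/2\end{pmatrix}$$

satisfies $0\prec\tilde A\prec I$. It is the level-$\sigma$ denoiser of $\nu_0=\mathcal N(0,\sigma^2\tilde A(I-\tilde A)^{-1})$. The first Euler step for $\nu_0$ is multiplication by $F=\kappa I+(1-\kappa)\tilde A$, where $\kappa=\sigma_1/\sigma$.

Define a positive definite matrix $\Psi$ by its blocks

$$\Psi_{11}=I,\qquad \Psi_{12}=\Psi_{21}^\top=\frac{B-F_{11}}{(1-\kappa)\delta},\qquad \Psi_{22}=I+\Psi_{12}^\top\Psi_{12}.$$

Then $(\Psi F)^{\mathsf p}=B$. The continuous function

$$\psi(q)=\prod_{j=1}^{K-1}\frac{1+\sigma_j\sigma_{j+1}q}{1+\sigma_j^2q},\qquad q>-\sigma_1^{-2},$$

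tends to $\infty$ at the left endpoint and to $0$ at infinity. Hence $\Psi=\psi(Q)$ for some symmetric $Q\succ-\sigma_1^{-2}I$.

Let $\nu_N$ have density proportional to $e^{-x^\top Qx/2}\mathbf 1\{\|x\|\le N\}$. For $0<s\le\sigma_1$, its denoiser fixes $0$ and converges pointwise to $(I+s^2Q)^{-1}y$ as $N\to\infty$. Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp & Lieb, 1976). The Jacobian of the denoiser, which is the posterior covariance divided by $s^2$, is therefore at most $(I+s^2Q)^{-1}$. It follows that the composition $\Psi_N$ of the last $K-1$ Euler steps for $\nu_N$ converges pointwise to $\Psi$, with uniformly linear growth.

**Step 2: A switch between them.** For a small $b\in(0,1)$, consider

$$(1-\tfrac1n)\,\nu_0\otimes\mathcal N(0,I_n)+\tfrac1n\,\nu_N\otimes\mathcal N(0,(1-b)I_n).$$

Suppose that, at level $s$, the last $n$ coordinates of the input have mean square $r(1+s^2)$. Their contribution to the log-odds of the second component is

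$$-\frac n2\Big(\log(1-x)+\frac{rx}{1-x}\Big),\qquad x=\frac b{1+s^2}.$$

This is positive exactly when $r<f(x):=-(1-x)\log(1-x)/x$. Note that $f(x)<1$, and that $f(x)\to1$ as $x\downarrow0$.

Initially $r\to1$ in probability. Whatever the posterior weights are, step $j$ multiplies the last $n$ coordinates by a positive scalar at most $(1+\sigma_j\sigma_{j+1})/(1+\sigma_j^2)$. It therefore multiplies $r$ by at most

$$\chi_j=\frac{(1+\sigma_j\sigma_{j+1})^2}{(1+\sigma_j^2)(1+\sigma_{j+1}^2)}<1 .$$

Choose $b$ so that $f>\chi_0$ on $(0,b]$.

On the first $2k$ coordinates, each denoiser is a convex combination of those of $\nu_0$ and $\nu_N$. These coordinates of the iterates thus grow at most linearly in their initial values, uniformly in $n$. Their contribution to the log-odds is bounded in probability, and the prior contributes $O(\log n)$. Consequently, the posterior weight of the second component tends in probability to $0$ at the first step and to $1$ at every later step.

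Linear growth also gives uniform integrability. With $Y^\circ$ a noisy sample of $\nu_0$ and $Z^\circ$ its noise, we obtain, as $n\to\infty$,

$$L_1^{\mathsf p}\to A,\qquad L_\Pi^{\mathsf p}\to\sigma^{-1}\mathbb E[\Psi_N(FY^\circ)Z^{\circ\top}]^{\mathsf p}.$$

The last matrix tends to $(\Psi F)^{\mathsf p}=B$ as $N\to\infty$.

**Step 3: Pass to finite mixtures.** Fix $n$ and $N$. Approximate $X$ almost surely by finitely valued variables of norm at most $\|X\|$, plus isotropic Gaussian noise of vanishing variance. At each positive noise level, the denoisers converge locally uniformly.

Some ball of radius $N_0$ about the origin has mass at least $\frac12$ under all these laws. Jensen's inequality gives

$$e^{\|D_s(y)-y\|^2/2s^2}\le\big(\mathbb E\,e^{-\|X-y\|^2/2s^2}\big)^{-1}\le2e^{(\|y\|+N_0)^2/2s^2}.$$

The Euler maps therefore have uniformly linear growth. Both leakage matrices converge by dominated convergence, and a diagonal choice finishes the proof. ∎

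### A.7 Proof of Proposition 5.3

Leakage is unchanged when $X$ and $\sigma$ are rescaled together, so we may let $\sigma\downarrow0$. Put $q=\varphi_{\sigma^2}(1)$, $\kappa=2/\pi$ and $m=2\kappa\sigma^2q$. Let $\mu$ have mass $m$ at $0$ and mass $(1-m)/2$ at each of $\pm1$. Then

$$p_\sigma(\sigma^2h)=q\,e^{-\sigma^2h^2/2}\big((1-m)\cosh h+O(\sigma)\big),\qquad D_\sigma(\sigma^2h)=\frac{\sinh h}{\cosh h+O(\sigma)},$$

where the $O(\sigma)$ terms do not depend on $h$.

Trajectories on the line do not cross, and $\Phi(Y)$ has law $\mu$. Hence $\Phi(y)=\operatorname{sign}(y)\mathbf 1\{|y|>b\}$ almost everywhere, where $\Pr(|Y|\le b)=m$. For fixed $h>0$, we have $\Pr(|Y|\le\sigma^2h)=(2\sinh h+o(1))\sigma^2q$. It follows that $\sinh(b/\sigma^2)\to\kappa$, and

$$\ell_\infty=-\int\Phi\,p_\sigma'=2p_\sigma(b)=\big(2\sqrt{1+\kappa^2}+o(1)\big)q .$$

Next, $\ell_1=\sigma^{-2}\mathbb E(X-D_\sigma(Y))^2$. By Fatou's lemma, the atoms $\pm1$ contribute at least $(\int\operatorname{sech}h\,dh-o(1))q=(\pi-o(1))q$. The atom $0$ contributes $(2\kappa+o(1))q$, because $D_\sigma(\sigma Z)^2\to1$ almost surely. Therefore

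$$\limsup_{\sigma\downarrow0}\frac{\ell_\infty}{\ell_1}\le\frac{2\sqrt{1+\kappa^2}}{\pi+2\kappa}=\frac2{\sqrt{4+\pi^2}} .$$

To obtain a mixture, use $\mu*\mathcal N(0,\lambda)$ at noise level $\sqrt{\sigma^2-\lambda}$. The observation still has density $p_\sigma$. The one-step displacement is multiplied by $1-\lambda/\sigma^2$, and the flow is the original flow stopped at level $\sqrt\lambda$. Both reconstructions converge in $L^2$ as $\lambda\downarrow0$. So do both leakages, since $\ell(R)=-\mathbb E[R(Y)(\log p_\sigma)'(Y)]$. ∎
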